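\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand\RR{\mathbb{R}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\Sph{\mathbb{S}}
\newcommand\va{\boldsymbol{a}}
\newcommand\vb{\boldsymbol{b}}
\newcommand\vc{\boldsymbol{c}}
\newcommand\ve{\boldsymbol{e}}
\newcommand\vf{\boldsymbol{f}}
\newcommand\vg{\boldsymbol{g}}
\newcommand\vv{\boldsymbol{v}}
\newcommand\vx{\boldsymbol{x}}
\newcommand\vz{\boldsymbol{z}}
\newcommand\vA{\mathsf{A}}
\newcommand\vH{\mathsf{H}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{Unisolvent Multi-Kernels for Scattered Data Interpolations:\\ Order Four Forces Definiteness}
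\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this article, we ask whether strict positive definiteness of a multi-kernel, which is sufficient for the unique solvability of its interpolation systems, is also necessary up to sign. For continuous symmetric multi-kernels of even order $m$ on a domain in $\RR^d$, we show that the answer is yes if and only if $m=4$ and $d\geq2$. Thus the multiquadric has multivariate analogues of every even order except four. The proof combines Morse theory with a splitting property of quartic forms.
\end{abstract}
\end{frontmatter}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------

A method for scattered data should work wherever the data happen to lie. Given pairwise distinct points $\vx_1,\ldots,\vx_n$ in a domain $\Omega\subseteq\RR^d$ and values $y_1,\ldots,y_n$, a symmetric kernel $K_2$ gives the interpolant $s_2=\sum_ic_iK_2(\cdot,\vx_i)$, where
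\[
\sum_{j=1}^nK_2(\vx_i,\vx_j)c_j=y_i,\quad\text{for }i=1,\ldots,n.
\]
Positive definiteness makes this system uniquely solvable, but it is not necessary. By Micchelli's theorem \cite{Micchelli}, the matrices of the multiquadric $(1+\norm{\vx-\vz}_2^2)^{1/2}$ have one positive and $n-1$ negative eigenvalues.

Ye \cite{Ye} replaced $K_2$ by a symmetric multi-kernel $K_m:\Omega^m\to\RR$. The interpolant becomes
\[
s_m=\sum_{i_2,\ldots,i_m=1}^nc_{i_2}\cdots c_{i_m}K_m(\cdot,\vx_{i_2},\ldots,\vx_{i_m}),
\]
and its coefficients solve the multi-linear system
\begin{equation}\label{eq:sys}
\sum_{i_2,\ldots,i_m=1}^nK_m(\vx_i,\vx_{i_2},\ldots,\vx_{i_m})c_{i_2}\cdots c_{i_m}=y_i,\quad\text{for }i=1,\ldots,n.
\end{equation}
We call $K_m$ \emph{unisolvent} if \eqref{eq:sys} has exactly one real solution for all $n$, all pairwise distinct points, and all values. This requires $m$ to be even. Using the tensor variational inequalities of \cite{WHQ}, it is shown in \cite[Propositions 2.2 and 3.2]{Ye} that strictly positive definite multi-kernels are unisolvent. Such multi-kernels are also constructed in \cite[Theorem 2.1]{Stoch}. These results give sufficient conditions, and we are not aware of earlier work on the converse. Is there a multi-kernel that, like the multiquadric, is unisolvent without being definite?

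The answer singles out one order. Theorem \ref{thm:four} shows that, for $d\geq2$, a continuous symmetric $K_4$ is unisolvent if and only if $K_4$ or $-K_4$ is strictly positive definite. No smoothness, invariance, or series representation is assumed. In contrast, Theorem \ref{thm:six} constructs indefinite unisolvent multi-kernels of every even order $m\geq6$, and Theorem \ref{thm:all} settles all pairs $(m,d)$.

Three earlier ideas enter the proofs. Exchanging data points along a path is the argument of Mairhuber and Curtis \cite{Mairhuber,Curtis}. Reading the index of a Hessian from the homology of sublevel sets is the method that Guerra and Tione \cite{GT} use for gradient mappings. A difference between degrees four and six also appears in Arnold's study of binary forms with negative Hessian determinant \cite{Arnold,GO}. The main new step is the splitting of ternary quartic forms in Proposition \ref{pro:split}.

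%--------------------------------------------------------------------
\section{Unisolvent Tensors and Quartic Forms}
%--------------------------------------------------------------------

In this section, we study a single multi-linear system. Unless stated otherwise, $m\geq4$ is even. We identify a symmetric tensor $\vA$ of order $m$ and dimension $n$ with a symmetric $m$-linear form on $\RR^n$, and we write
\[
F(\vc):=\vA\vc^m=\vA(\vc,\ldots,\vc),\quad
\vA\vc^{m-1}=\frac{\nabla F(\vc)}{m},\quad
\vH(\vc):=\frac{\nabla^2F(\vc)}{m(m-1)}.
\]
Following \cite{WHQ,Ye}, $\vA$ is \emph{strictly positive definite} if
\[
(\vc-\vc')^T\left(\nabla F(\vc)-\nabla F(\vc')\right)>0,\quad\text{whenever }\vc\neq\vc'.
\]

\begin{definition}
The tensor $\vA$, or the form $F$, is \emph{unisolvent} if $\nabla F$ is a bijection of $\RR^n$.
\end{definition}

Both properties are invariant under linear changes of variables. Injectivity of $\nabla F$ already implies unisolvence. Indeed, $\nabla F$ then vanishes only at the origin, so that
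\begin{equation}\label{eq:proper}
\norm{\nabla F(\vc)}_2\geq\eta\norm{\vc}_2^{m-1},\quad\text{for some }\eta>0.
\end{equation}
Hence the range of $\nabla F$ is closed, and it is open by invariance of domain. In particular, strictly positive definite tensors are unisolvent.

The Hessian of a unisolvent form may be singular away from the origin, as for $u^4-v^4$. Nevertheless, the form has a well-defined inertia. All homology below has rational coefficients, $\Sph^{n-1}$ is the unit sphere, and $\Sph^{-1}:=\emptyset$.

\begin{proposition}\label{pro:inertia}
If $F$ is unisolvent, then there is a pair $(p,q)$ with $p+q=n$, called the \emph{inertia} of $F$, with the following properties.
\begin{enumerate}
\item[(i)] For $\vc$ in a dense set, $\vH(\vc)$ has $p$ positive and $q$ negative eigenvalues. Hence every $\vH(\vc)$ has at most $p$ positive and at most $q$ negative eigenvalues, and $(-1)^q\det\vH(\vc)\geq0$.
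\item[(ii)] The sets $\{F>0\}\cap\Sph^{n-1}$ and $\{F<0\}\cap\Sph^{n-1}$ have the homology of $\Sph^{p-1}$ and $\Sph^{q-1}$, respectively.
\item[(iii)] The tensor $\vA$ is strictly positive definite if and only if $q=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $\nabla F$ is onto, Sard's theorem shows that the polynomial $\det\vH$ is not identically zero. Take any $\vc_0$ with $\det\vH(\vc_0)\neq0$, and let $q$ be the number of negative eigenvalues of $\vH(\vc_0)$. Put $\vb:=\nabla F(\vc_0)$ and $G_t(\vc):=F(\vc)-t\vb^T\vc$ for $0\leq t\leq1$.

The function $G_1$ satisfies the Palais--Smale condition by \eqref{eq:proper}. Its only critical point is $\vc_0$, which is nondegenerate of index $q$. By Morse theory \cite[Chapter I]{Chang}, if $-L<G_1(\vc_0)$, then $H_j(\RR^n,\{G_1\leq-L\})$ equals $\QQ$ for $j=q$ and vanishes otherwise. Thus $\{G_1\leq-L\}$ has the homology of $\Sph^{q-1}$.

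By \eqref{eq:proper}, there is $r>0$ such that $\norm{\nabla G_t(\vc)}_2\geq\frac\eta2\norm{\vc}_2^{m-1}$ for $\norm{\vc}_2\geq r$ and all $t$. Let $\chi$ be smooth, equal to $0$ for $\norm{\vc}_2\leq r$ and to $1$ for $\norm{\vc}_2\geq2r$. The equation
\[
\dot{\vc}=\chi(\vc)\,(\vb^T\vc)\,\frac{\nabla G_t(\vc)}{\norm{\nabla G_t(\vc)}_2^2}
\]
has a smooth bounded right-hand side, and $\frac{d}{dt}G_t(\vc(t))=(\chi(\vc)-1)\vb^T\vc$ along its solutions. Choose $L$ larger than all values $|G_t(\vc)|$ with $\norm{\vc}_2\leq2r$. Then the time-one map carries $\{F\leq-L\}$ homeomorphically onto $\{G_1\leq-L\}$. By homogeneity, $\{F\leq-L\}$ is homotopy equivalent to $\{F<0\}\cap\Sph^{n-1}$. This set therefore has the homology of $\Sph^{q-1}$, and $q$ does not depend on $\vc_0$. Applying the same argument to $-F$, we obtain (i) and (ii).

If $\vA$ is strictly positive definite, then $F>0$ on the sphere, so $q=0$. Conversely, if $q=0$, then $F$ is convex by (i), so $(\vc-\vc')^T(\nabla F(\vc)-\nabla F(\vc'))\geq0$. If equality holds, then the tangent plane of $F$ at $\vc$ also supports $F$ at $\vc'$. The two gradients agree, and hence $\vc=\vc'$.
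\end{proof}

Part (iii) is close to a convexity criterion of Ball \cite{Ball}. For the rest of this section, $m=4$.

\begin{proposition}\label{pro:binary}
If a binary quartic form $F$ is unisolvent with inertia $(1,1)$, then $F=u^4-v^4$ in suitable linear coordinates.
\end{proposition}

\begin{proof}
The zeros of $F$ on the circle are simple because $\nabla F\neq0$, and there are four of them by Proposition \ref{pro:inertia}(ii). Thus $F$ is the product of an indefinite and a definite quadratic form. Diagonalizing both and rescaling, we get $F=u^4+6tu^2v^2-v^4$. Now $\vH(1,0)=\operatorname{diag}(1,t)$ and $\vH(0,1)=\operatorname{diag}(t,-1)$, so Proposition \ref{pro:inertia}(i) gives $t\leq0$ and $t\geq0$.
\end{proof}

For a diagonal form $\sum_j\pm u_j^4$, the coordinate axes are exactly the lines on which $\vH$ has rank one. They are therefore determined by the form. We call them its \emph{axes}, positive or negative according to the sign of $F$ on them.

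\begin{proposition}\label{pro:split}
Let a ternary quartic form $F$ be unisolvent with inertia $(1,2)$, and suppose that $F(u\ve+v\vf)=u^4-v^4$. Then there is a basis $\ve,\vf,\vg$ and a binary form $G$ such that $F(u\ve+v\vf+w\vg)$ equals
\[
\text{\rm(a)}\quad u^4+G(v,w),\qquad\text{or}\qquad\text{\rm(b)}\quad-v^4+G(u,w).
\]
\end{proposition}

\begin{proof}
We use only that $\vH$ has at most one positive eigenvalue and that $\det\vH\geq0$. Take any third basis vector $\vg$, and add multiples of $\ve$ and $\vf$ to it so that $\vA(\ve,\ve,\ve,\vg)=\vA(\vf,\vf,\vf,\vg)=0$. Then
\[
\begin{split}
F={}&u^4-v^4+12w(b_1u^2v+b_2uv^2)-12w^2(\kappa u^2-suv+\lambda v^2)\\
&+4w^3(\alpha u+\beta v)+\gamma w^4.
\end{split}
\]
The matrix $\vH(1,0,0)$ is the direct sum of $(1)$ and $\left(\begin{smallmatrix}0&b_1\\b_1&-2\kappa\end{smallmatrix}\right)$. The second block must be negative semidefinite, so $b_1=0$ and $\kappa\geq0$.

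Suppose first that $\kappa=0$. Then $F=u^4+12uC(v,w)+G(v,w)$ with a cubic form $C$. The upper left entry of $\vH(1,\varepsilon v,\varepsilon w)$ is $1$, and its Schur complement is $\varepsilon\nabla^2C(v,w)+O(\varepsilon^2)$. This complement is negative semidefinite for both signs of $\varepsilon$. Hence $C=0$, which gives (a).

Now let $\kappa>0$. Since $\det\vH(1,0,w)=-4\kappa b_2w+O(w^2)$ as $w\to0$, we have $b_2=0$. The entries of $\vH(u,v,1)$ are then
\begin{gather*}
h_{11}=u^2-2\kappa,\qquad h_{12}=s,\qquad h_{22}=-v^2-2\lambda,\\
h_{13}=-4\kappa u+2sv+\alpha,\qquad h_{23}=2su-4\lambda v+\beta,\\
h_{33}=-2\kappa u^2+2suv-2\lambda v^2+2\alpha u+2\beta v+\gamma.
\end{gather*}
The nonnegative polynomial $D(u,v):=\det\vH(u,v,1)$ satisfies, at infinity,
\begin{align*}
D(u,0)&=4(\kappa\lambda-s^2)u^4+O(|u|^3),\\
D(0,v)&=4(s^2-\kappa\lambda)v^4+4(\kappa\beta+s\alpha)v^3+O(v^2).
\end{align*}
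Therefore $s^2=\kappa\lambda$ and $\kappa\beta=-s\alpha$. If $s=0$, then $\lambda=\beta=0$, which gives (b).

It remains to exclude $s\neq0$. Replacing $\vf$ by $-\vf$ if necessary, we have
\[
\lambda>0,\quad s=\sqrt{\kappa\lambda},\quad\alpha=\sqrt\kappa\,\mu,\quad\beta=-\sqrt\lambda\,\mu,\quad\text{for some }\mu\in\RR.
\]
Put $u=\sqrt\kappa\,U$, $v=\sqrt\lambda\,V$, and $T:=UV$. Dividing the first row and column by $\sqrt\kappa$, and the second row and column by $\sqrt\lambda$, we obtain
\[
\begin{split}
\frac{D}{\kappa\lambda}&=\det\begin{pmatrix}U^2-2&1&P\\1&-V^2-2&Q\\P&Q&R\end{pmatrix}\\
&=-T^2R-U^2(2R+Q^2)+V^2(2R+P^2)+3R+2(P^2+PQ+Q^2),
\end{split}
\]
where $P=-4\kappa U+2\lambda V+\mu$, $Q=2\kappa U-4\lambda V-\mu$, and
\[
R=-2(\kappa^2U^2-\kappa\lambda T+\lambda^2V^2)+2\mu(\kappa U-\lambda V)+\gamma.
\]
Expanding the products gives
\begin{align*}
2R+Q^2&=-12\kappa\lambda T+12\lambda^2V^2+4\mu\lambda V+2\gamma+\mu^2,\\
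2R+P^2&=-12\kappa\lambda T+12\kappa^2U^2-4\mu\kappa U+2\gamma+\mu^2,\\
P^2+PQ+Q^2&=12(\kappa^2U^2-\kappa\lambda T+\lambda^2V^2)-6\mu(\kappa U-\lambda V)+\mu^2.
\end{align*}
Thus, with $\omega:=18(\kappa^2-\lambda^2)-2\gamma-\mu^2$,
\begin{equation}\label{eq:det}
\begin{split}
\frac{D}{\kappa\lambda}={}&\left(2(\kappa T+3\lambda)^2+\omega\right)U^2-2\mu\left(\kappa T^2+2\lambda T+3\kappa\right)U\\
&+\left(2(\lambda T-3\kappa)^2-\omega\right)V^2+2\mu\left(\lambda T^2-2\kappa T+3\lambda\right)V\\
&-2\kappa\lambda T(T^2+9)+(12\kappa^2-12\lambda^2-\gamma)T^2+3\gamma+2\mu^2.
\end{split}
\end{equation}
Letting $U\to\infty$ on the hyperbola $T=-3\lambda/\kappa$ gives $\omega\geq0$. Letting $V\to\infty$ on the hyperbola $T=3\kappa/\lambda$ gives $\omega\leq0$. Hence $\omega=0$.

We stay on the second hyperbola and let $V\to\pm\infty$, so that $U\to0$. The coefficient of $V$ in \eqref{eq:det} is $6\mu(\kappa^2+\lambda^2)/\lambda$, and it must vanish. So $\mu=0$ and $\gamma=9(\kappa^2-\lambda^2)$. The right-hand side of \eqref{eq:det} now tends to its last line, which equals
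\[
(T^2+9)\left(-2\kappa\lambda T+3\kappa^2-3\lambda^2\right)=-3(T^2+9)(\kappa^2+\lambda^2)<0.
\]
This contradicts $D\geq0$.
\end{proof}

\begin{proposition}\label{pro:diag}
Let a ternary quartic form $F$ be unisolvent with inertia $(1,2)$, and let its restrictions to the three coordinate planes be unisolvent with inertia $(1,1)$. Then $F=u_0^4-u_1^4-u_2^4$ in suitable linear coordinates. Moreover, each of the three restrictions shares an axis with $F$.
\end{proposition}

\begin{proof}
Propositions \ref{pro:binary} and \ref{pro:split} apply to each coordinate plane. Since the variables separate, the form $G$ is unisolvent. Its inertia is $(0,2)$ in case (a) and $(1,1)$ in case (b).

In case (a), we have $G<0$, and hence $\nabla^2G\neq0$, away from the origin. Thus $\RR\ve$ is the only line on which $F$ is positive and $\vH$ has rank one. The three coordinate planes have no common line, so case (b) holds for at least one of them. Applying Proposition \ref{pro:binary} to its form $G$ diagonalizes $F$. Finally, for each plane, $\vH(\ve)$ has rank one in case (a), and $\vH(\vf)$ has rank one in case (b).
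\end{proof}

%--------------------------------------------------------------------
\section{Unisolvent Multi-Kernels and Their Inertia}
%--------------------------------------------------------------------

In this section, we let the data points move. By a \emph{domain} we mean a set $\Omega\subseteq\RR^d$ which contains a nonempty connected open subset of $\RR^d$ as a dense subset. For a tuple $X=(\vx_1,\ldots,\vx_n)$ of pairwise distinct points of $\Omega$, let
\[
\vA_X:=\left(K_m(\vx_{i_1},\ldots,\vx_{i_m})\right)_{i_1,\ldots,i_m=1}^n,\qquad F_X(\vc):=\vA_X\vc^m.
\]
Thus $K_m$ is unisolvent if and only if every $\vA_X$ is. As in \cite[Definition 3.1]{Ye}, $K_m$ is \emph{strictly positive definite} if every $\vA_X$ is.

Throughout this section, $d\geq2$ and $K_m$ is continuous, symmetric, and unisolvent. The case $n=1$ shows that $K_m(\vx,\ldots,\vx)$ never vanishes. After a change of sign, we suppose that
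\begin{equation}\label{eq:sign}
K_m(\vx,\ldots,\vx)>0,\quad\text{for all }\vx\in\Omega.
\end{equation}
Below, the sign of a number is one of $+$, $-$, and $0$.

\begin{proposition}\label{pro:isotopy}
For any two tuples $X,X'$ of $n$ pairwise distinct points, there is a homeomorphism $h$ of $\Sph^{n-1}$ which preserves the sign of every coordinate and satisfies $\operatorname{sgn}F_{X'}(h(\vc))=\operatorname{sgn}F_X(\vc)$.
\end{proposition}

\begin{proof}
The assertion defines an equivalence relation between tuples. The space of tuples is connected, because the sets $\{\vx_i=\vx_j\}$ have codimension $d\geq2$. So it suffices to treat $X'$ near $X$.

Write $F:=F_X$ and $Z:=\{F=0\}\cap\Sph^{n-1}$. The vector field $\xi$ with components
\[
\xi_i(\vc):=c_i^2\,\partial_iF(\vc)-c_i\sum_{j=1}^nc_j^3\,\partial_jF(\vc)
\]
is tangent to the sphere. Since $c_i$ divides $\xi_i$, its flow preserves the sign of every coordinate. On $Z$, Euler's identity gives $\xi^T\nabla F=\sum_ic_i^2(\partial_iF)^2$. This is positive, because the tensor of the points $\{\vx_i:c_i\neq0\}$ is unisolvent.

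For small $\varepsilon>0$, the flow therefore identifies $Z\times[-\varepsilon,\varepsilon]$ with a neighborhood $N$ of $Z$ on which $\xi^T\nabla F>0$. If $X'$ is near $X$, then $\xi^T\nabla F_{X'}>0$ on $N$, and $F_{X'}$ has the same sign as $F$ outside the interior of $N$. Hence $F_{X'}$ has exactly one zero $t(\vz)\in(-\varepsilon,\varepsilon)$ on each segment $\{\vz\}\times[-\varepsilon,\varepsilon]$, and $t(\vz)$ is continuous in $\vz$. Let $h$ be the identity outside $N$. On each segment, let $h$ fix the end points, send $0$ to $t(\vz)$, and be affine on both halves.
\end{proof}

For $\sigma\in\{\pm1\}^n$, let $\Delta_\sigma:=\{\vc\in\Sph^{n-1}:\sigma_ic_i\geq0\text{ for all }i\}$. We write $\Delta_+$ and $\Delta_-$ for the two constant sign vectors, and we call the other sign vectors \emph{mixed}. Proposition \ref{pro:isotopy} has three consequences.
\begin{enumerate}
\item[(C1)] The inertia $(p_n,q_n)$ of $F_X$ depends only on $n$, by Proposition \ref{pro:inertia}(ii). Both $p_n$ and $q_n$ are nondecreasing in $n$, by Proposition \ref{pro:inertia}(i) and eigenvalue interlacing at points with $c_n=0$.
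\item[(C2)] We have $F_X>0$ on $\Delta_+\cup\Delta_-$. Indeed, all entries of $\vA_{X'}$ are positive when $X'$ lies close enough to one point.
\item[(C3)] For each permutation, some homeomorphism of $\Sph^{n-1}$ preserves the sign of $F_X$ and permutes the signs of the coordinates accordingly. Here we take $X'$ to be a rearrangement of $X$.
\end{enumerate}

\begin{proposition}\label{pro:types}
If $q_2=0$, then $K_m$ is strictly positive definite. Otherwise, $(p_n,q_n)=(1,n-1)$ for all $n$.
\end{proposition}

\begin{proof}
Let $q_2=0$, and suppose that $n\geq3$ is the first index with $q_n=1$. Then $\{F_X<0\}\cap\Sph^{n-1}$ has two components. It misses the coordinate hyperplanes because $q_{n-1}=0$, so it meets one or two of the sets $\Delta_\sigma$. But by (C2) it meets one with $\sigma$ mixed, and then by (C3) it meets at least $n\geq3$ of them. This contradiction shows that all $q_n$ vanish, and Proposition \ref{pro:inertia}(iii) applies.

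If $q_2\neq0$, then $(p_2,q_2)=(1,1)$ by \eqref{eq:sign}. Suppose that $n\geq3$ is the first index with $p_n=2$. Let
\[
Y:=\{F_X\geq0\}\cap\Sph^{n-1},\quad E:=\Delta_+\cup\Delta_-\subseteq Y,\quad W:=\{c_1\cdots c_n=0\}.
\]
All sets used below are compact and semialgebraic, so they can be triangulated simultaneously. Since $0$ is a regular value on the sphere, Proposition \ref{pro:inertia}(ii) also holds with $F\geq0$ in place of $F>0$. Thus $Y$ has the homology of a circle.

For a proper nonzero coordinate subspace $L$, the set $Y\cap L$ has two acyclic components. The antipodal map has no fixed point, so it exchanges them by the Lefschetz theorem. Hence the inclusion $E\cap L\subseteq Y\cap L$ is a homology isomorphism. By the Mayer--Vietoris sequence and induction on the number of subspaces in a union, so is the inclusion $E\cap W\subseteq Y\cap W$. By excision, so is the inclusion $E\subseteq E\cup(Y\cap W)$. Therefore
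\[
H_1(Y,E)\cong H_1\big(Y,E\cup(Y\cap W)\big)\cong\bigoplus_{\sigma\text{ mixed}}H_1\big(Y\cap\Delta_\sigma,Y\cap\Delta_\sigma\cap W\big).
\]
The left-hand side has dimension $2$, because $E$ has two contractible components. By (C3), the dimension $\beta_k$ of a summand depends only on the number $k$ of minus signs in $\sigma$. Thus
\[
2=\sum_{k=1}^{n-1}\binom nk\beta_k,
\]
which is impossible for $n\geq3$.
\end{proof}

%--------------------------------------------------------------------
\section{Interpolations, Definiteness, and Indefinite Examples}
%--------------------------------------------------------------------

In this section, we show that the second case of Proposition \ref{pro:types} is impossible for $m=4$ and occurs for every even $m\geq6$.

\begin{theorem}\label{thm:four}
If $d\geq2$, then a continuous symmetric multi-kernel $K_4$ on a domain $\Omega\subseteq\RR^d$ is unisolvent if and only if $K_4$ or $-K_4$ is strictly positive definite.
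\end{theorem}

\begin{proof}
Only the necessity needs proof. Suppose that $K_4$ is unisolvent, satisfies \eqref{eq:sign}, and is not strictly positive definite. By Proposition \ref{pro:types}, all pairs of points have inertia $(1,1)$ and all triples have inertia $(1,2)$.

To compare different tuples, we use the vector space with basis $\{\delta_{\vx}:\vx\in\Omega\}$. On it we define the $4$-linear form $\vA$ by $\vA(\delta_{\vz_1},\ldots,\delta_{\vz_4}):=K_4(\vz_1,\ldots,\vz_4)$, with quartic form $F$. Fix two distinct interior points $\va,\vx_0$ of $\Omega$. For $\vx\neq\va$, Proposition \ref{pro:binary} shows that the restriction of $F$ to $L_{\vx}:=\operatorname{span}\{\delta_{\va},\delta_{\vx}\}$ has one positive and one negative axis. We decompose
\[
\delta_{\va}=\pi_{\vx}+\nu_{\vx},
\]
with $\pi_{\vx}$ on the positive axis and $\nu_{\vx}$ on the negative axis. At most one of $\delta_{\va}$ and $\delta_{\vx_0}$ lies on the positive axis of $L_{\vx_0}$. After exchanging $\va$ and $\vx_0$ if necessary, we thus have $F(\nu_{\vx_0})<0$.

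In the basis $\delta_{\va},\delta_{\vx}$, the two axes depend continuously on $\vx$. Indeed, a limit of unit vectors on positive axes is a zero of the limiting binary Hessian determinant at which the limiting form is nonnegative, so it lies on the positive axis. The same argument applies to negative axes. Hence the coordinates of $\nu_{\vx}$ and the value $F(\nu_{\vx})$ are continuous in $\vx$.

Since $d\geq2$, there are small circles in $\Omega$ centered at $\vx_0$. By the intermediate value theorem, each has antipodal points $\vx,\vz$ with $F(\nu_{\vx})=F(\nu_{\vz})$. As the radius tends to zero, $\vA(\nu_{\vx},\nu_{\vx},\nu_{\vz},\nu_{\vz})$ tends to $F(\nu_{\vx_0})$. So there are pairwise distinct $\va,\vx,\vz$ with
\begin{equation}\label{eq:pair}
F(\nu_{\vx})=F(\nu_{\vz})<0,\qquad\vA(\nu_{\vx},\nu_{\vx},\nu_{\vz},\nu_{\vz})<0.
\end{equation}
Moreover, $\nu_{\vx}\neq\nu_{\vz}$, because $F\geq0$ on $L_{\vx}\cap L_{\vz}=\RR\delta_{\va}$.

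By Proposition \ref{pro:diag}, we have $F=u_0^4-u_1^4-u_2^4$ on $\operatorname{span}\{\delta_{\va},\delta_{\vx},\delta_{\vz}\}$. Write $\delta_{\va}=\zeta_0+\zeta_1+\zeta_2$, with $\zeta_j$ on the $u_j$-axis. One axis of $L_{\vx}$, say $\RR\ve$, is the $u_j$-axis for some $j$. The functional $\vA(\ve,\ve,\ve,\cdot)$ is a nonzero multiple of $u_j$, and it vanishes on the other axis of $L_{\vx}$. Hence $\pi_{\vx}=\zeta_0$ if $j=0$, and $\nu_{\vx}=\zeta_j$ if $j\in\{1,2\}$. The same holds for $\vz$, so
\[
\nu_{\vx},\nu_{\vz}\in\{\zeta_1,\ \zeta_2,\ \zeta_1+\zeta_2\}.
\]
If the two vectors were $\zeta_1$ and $\zeta_1+\zeta_2$, then \eqref{eq:pair} would give $F(\zeta_2)=0$, so that $\zeta_2=0$ and $\nu_{\vx}=\nu_{\vz}$. The pair $\zeta_2$ and $\zeta_1+\zeta_2$ is excluded in the same way. Thus the two vectors are $\zeta_1$ and $\zeta_2$. But $\vA(\zeta_1,\zeta_1,\zeta_2,\zeta_2)=0$, which contradicts \eqref{eq:pair}.
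\end{proof}

\begin{remark}
The exclusion of inertia $(1,1)$ used unisolvence only for $n\leq3$. So let $d\geq2$, let $K_4$ be continuous and symmetric, and suppose that $F_X$ takes both signs for one pair of points. Then some system \eqref{eq:sys} with at most three points has more than one solution. This applies to the natural candidate $\big(1+\sum_{i<j}\norm{\vz_i-\vz_j}_2^2\big)^{1/2}$. For two points at a small distance $r$, it has $F_X(1,0)=1$ and $F_X(1,-1)=-3r^4+O(r^6)$.
\end{remark}

Now we construct indefinite examples. Let $\Phi_2$ be a continuous symmetric kernel on $\Omega$ with positive definite matrices at pairwise distinct points and with $\Phi_2(\vx,\vx)\leq1$, such as a Gaussian. For $1\leq j\leq m/2$, let
\[
E_j(\vz_1,\ldots,\vz_m):=\frac1{m!}\sum_{\rho}\prod_{i=1}^j\Phi_2(\vz_{\rho(2i-1)},\vz_{\rho(2i)}),
\]
where $\rho$ runs over the permutations of $\{1,\ldots,m\}$. With $\theta:=m^{-4}$, we define the continuous symmetric multi-kernel
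\begin{equation}\label{eq:example}
K_m:=1-\theta\varepsilon^2E_1+\theta\varepsilon^{m-2}E_{m/2-1}-\varepsilon^mE_{m/2}.
\end{equation}

\begin{theorem}\label{thm:six}
If $m\geq6$ is even, then there is $\varepsilon_m>0$, depending only on $m$, such that the multi-kernel \eqref{eq:example} is unisolvent for $0<\varepsilon<\varepsilon_m$. Its forms $F_X$ take both signs for all $n\geq2$.
\end{theorem}

\begin{proof}
Let $\mathsf{B}$ be the matrix of $\Phi_2$ at $X$, and put $u:=\sum_ic_i$ and $\vv:=\varepsilon\mathsf{B}^{1/2}\vc$. The form of $\varepsilon^{2j}E_j$ is $u^{m-2j}\norm{\vv}_2^{2j}$. Thus $F_X(\vc)=\Psi(u,\norm{\vv}_2)$, where
\[
\Psi(u,r):=u^m-\theta u^{m-2}r^2+\theta u^2r^{m-2}-r^m.
\]
We have
\[
\Psi_{uu}=m(m-1)u^{m-2}-\theta(m-2)(m-3)u^{m-4}r^2+2\theta r^{m-2}.
\]
If $|r|\leq m|u|$, then the middle term has absolute value at most $u^{m-2}$. If $|r|\geq m|u|$, then its absolute value is at most $\theta m^{6-m}r^{m-2}\leq\theta r^{m-2}$, since $m\geq6$. Therefore
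\begin{equation}\label{eq:convex}
\Psi_{uu}\geq\theta\left(u^{m-2}+r^{m-2}\right).
\end{equation}
Since $\Psi(u,r)=-\Psi(r,u)$, the even function $\Psi(u,\cdot)$ is strictly concave, and hence strictly decreasing on $[0,\infty)$. So $\Psi(u,\norm{\vv}_2)$ is strictly concave in $\vv$. This shows that $F_X$ is strictly concave on every hyperplane on which $\sum_ic_i$ is constant.

The function $\Psi(u,\norm{\vv}_2)$ is a fixed polynomial in $u$ and $\norm{\vv}_2^2$. Its Hessian in $(u,\vv)$ thus has operator norm at most $C_m(u^{m-2}+\norm{\vv}_2^{m-2})$, with $C_m$ independent of $n$. Also $\partial u/\partial c_1=1$ and $\norm{\partial\vv/\partial c_1}_2\leq\varepsilon$. For $\varepsilon<\varepsilon_m:=\min\{1,\theta/(3C_m)\}$, inequality \eqref{eq:convex} gives
\[
\partial_1^2F_X(\vc)\geq(\theta-3C_m\varepsilon)\left(u^{m-2}+\norm{\vv}_2^{m-2}\right)>0,\quad\text{for }\vc\neq0.
\]

Write $\vc=t\ve_1+\vf$, where $\ve_1$ is the first unit vector and the entries of $\vf$ sum to zero. For any $\vb$, the function $G(t,\vf):=F_X(\vc)-\vb^T\vc$ is strictly convex in $t$ and strictly concave in $\vf$. If $(t,\vf)$ and $(t',\vf')$ are critical points of $G$, then
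\[
G(t,\vf)\leq G(t',\vf)\leq G(t',\vf')\leq G(t,\vf')\leq G(t,\vf).
\]
Equality holds throughout, so $t=t'$ and $\vf=\vf'$. Hence $\nabla F_X$ is injective, and $F_X$ is unisolvent. Finally, $m(m-1)F_X(\ve_1)=\partial_1^2F_X(\ve_1)>0$, while $F_X(\vc)=-\norm{\vv}_2^m<0$ when $u=0$ and $\vc\neq0$.
\end{proof}

For a Gaussian $\Phi_2$, these multi-kernels are analytic and invariant under rigid motions of $\RR^d$. Like the multiquadric, they have inertia $(1,n-1)$, and their forms are negative on the nonzero vectors with $\sum_ic_i=0$. For $m=4$, the two middle terms of \eqref{eq:example} cancel.

\begin{theorem}\label{thm:all}
Let $m\geq2$ be even and let $\Omega\subseteq\RR^d$ be a domain. Every continuous symmetric unisolvent multi-kernel of order $m$ on $\Omega$ is strictly positive definite up to sign if and only if $m=4$ and $d\geq2$.
\end{theorem}

\begin{proof}
Theorem \ref{thm:four} gives the sufficiency. The multiquadric is an indefinite example for $m=2$ by \cite{Micchelli}, and Theorem \ref{thm:six} gives examples for $m\geq6$. For $m=4$ and $d=1$, let
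\begin{equation}\label{eq:line}
K_4(z_1,z_2,z_3,z_4):=e^{-\min\{z_1,z_2,z_3,z_4\}}.
\end{equation}
If $x_1<\cdots<x_n$, then a telescoping sum gives
\[
F_X(\vc)=e^{-x_1}(c_1+\cdots+c_n)^4-\sum_{j=2}^n\left(e^{-x_{j-1}}-e^{-x_j}\right)(c_j+\cdots+c_n)^4.
\]
In the coordinates $c_j+\cdots+c_n$, this form is diagonal with nonzero coefficients. It is therefore unisolvent, and it is indefinite for $n\geq2$.
\end{proof}

\begin{remark}
Neither continuity nor symmetry can be dropped from Theorem \ref{thm:four}. Composing \eqref{eq:line} with an injection of $\Omega$ into $\RR$ gives a discontinuous counterexample. If $K_2$ is the multiquadric, then $\prod_{i=2}^4K_2(\vz_1,\vz_i)$ is a nonsymmetric counterexample, because \eqref{eq:sys} becomes $\sum_jK_2(\vx_i,\vx_j)c_j=y_i^{1/3}$.
\end{remark}

Propositions \ref{pro:binary} and \ref{pro:split} suggest a question about single tensors. Is every unisolvent quartic form a difference of two strictly convex forms in disjoint sets of variables, after a linear change of coordinates? We have proved this only for binary forms and for the ternary forms of Proposition \ref{pro:split}, and we leave the general case open.

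\end{document}
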